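# Disambiguation of Structured Outputs in Polynomial Time at Any Annotation Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Labelling every pixel of an image, or every pair in a ranking, is costly, so structured predictors are often trained on partial annotations. The usual objectives are then non-convex and are handled by heuristics. We consider labels produced by a linear structured predictor. The annotator reveals an arbitrarily small constant fraction of them at random, and may reveal more in an unknown and biased way. We prove that on graphs of subexponential growth, such as lattices, the whole output can be recovered exactly, with high probability, in polynomial time. This holds for every input distribution, without a margin, and even when inference is NP-hard. We prove a similar result for rankings. Under standard hardness assumptions, no exponential growth bound suffices, and the problem is hard on complete graphs even when inference is easy and almost every label is revealed.

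## 1. Introduction

In segmentation, tagging or ranking, an output is made of many elementary labels, and an annotator rarely provides them all. Nor are the labels provided a fair sample: people mark what is salient or easy. It is natural to complete such annotations first and then apply a supervised method.

Cabannes, Bach and Rudi (2021) call this completion *disambiguation*. They prove exponential rates for a nearest-neighbor version of it, which take effect once the sample covers the input space. They also argue that disambiguation is intrinsically non-convex, implement it with a heuristic, and leave open how to handle large outputs. Parametric methods for partial annotations meet the same obstacle and are only guaranteed to reach stationary points (Yu and Joachims, 2009; Lou and Hamprecht, 2012).

We ask when disambiguation can be done efficiently for linear structured predictors. The answer depends on the geometry of the output. After the setup in Section 2, the paper proceeds as follows.

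- Section 3 gives an algorithm built on linear programs over small windows of the output.
- Section 4 proves that, under subexponential growth, it recovers entire outputs at any annotation rate. The degree of its polynomial running time does not depend on that rate. Learning from partial annotations is therefore tractable whenever supervised learning is.
- Section 5 proves hardness beyond subexponential growth and treats ranking with partial orders.

Sections 6 and 7 discuss earlier work and open problems. Proofs are in Appendix A.

## 2. Disambiguation of Partial Annotations

An input $x$ specifies a graph $G=(V,E)$ with at most $m$ sites. An output is a labelling $y\in\Sigma^V$ over an alphabet of size $q$. For some cliques $c$ of $G$, the input also gives a table of feature vectors $\Phi_c(x,y_c)\in\mathbb Q^d$. A parameter $w\in\mathbb R^d$ defines the score

$$F_w(y)=\langle w,\Phi(x,y)\rangle,\qquad \Phi(x,y)=\sum_c\Phi_c(x,y_c).\tag{1}$$

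This is the model of structured support vector machines. The graph may change from one input to the next. *Inference* means maximizing (1).

Given $(X,Y)$, an annotator hides a set $M\subset V$. The learner observes $X$ and the partial label $S=\{z: z=Y\text{ outside }M\}$.

**Definition 1 (Disambiguation).** A disambiguation algorithm receives $n$ independent samples $(X_i,S_i)$ and a further sample $(X,S)$, and returns $\hat Y$. Its error is $\mathbb P(\hat Y\neq Y)$, over all samples.

A single wrong site counts as an error. The obvious reductions to supervised learning do not apply. Fully annotated samples are exponentially rare. The label of one site is not a linear classifier of the input. Reweighting requires the annotation probabilities, which will be arbitrary unknown functions of $X$.

## 3. Learning Algorithm

Write $B(v,r)$ for a ball of $G$, and $B(Z,r)$ for the union of the balls centred on a set $Z$. For $A\subset V$, let $\partial A$ be its set of outside neighbors and let $\bar A=A\cup\partial A$.

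**Definition 2 (Stability).** A labelling $y$ is *$w$-stable on $A$* if $F_w(z)<F_w(y)$ for every $z\ne y$ that equals $y$ outside $A$.

Stability only depends on the labels of $\bar A$, and it passes to subsets of $A$. Moreover,

$$\text{two labellings that are $w$-stable on $A$ and agree on $\partial A$ agree on $A$,}\tag{2}$$

since otherwise each would strictly improve on the other.

**Local fit.** Suppose that the labels $y$ of a sample are known on $\bar A$. We then say that the *window* $A$ is *seen*, and impose

$$F_w(y)-F_w(z)\ge \ell(y,z)\quad\text{for all $z$ equal to $y$ outside $A$.}\tag{3}$$

Here $\ell$ is the Hamming loss unless stated otherwise. The *local fit* to a list of seen windows is the solution of all their constraints (3) with least $\ell_1$ norm. Ties are broken lexicographically, and the fit is $0$ if there is no solution.

**Algorithm.** Fix integers $R$ and $t$. A set of sites is *$k$-connected* if any two of its points are linked within the set by jumps of length at most $k$. A *skeleton* is a $(4R+5)$-connected set whose points are pairwise more than $2R+2$ apart.

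1. *Small windows.* On $n_1$ samples, compute the local fit $w_1$ to all balls $B(v,R)$ such that $B(v,R+1)$ is fully annotated.
2. *Propagation.* In every later sample and for every site $v$, list the labellings of $B(v,R+1)$ that match the annotation and are $w_1$-stable on $B(v,R)$. If the list is non-empty and its members agree at $v$, give $v$ this label and call it *resolved*.
3. *Large windows.* These are the sets $A=B(Z,2R+2)$, for skeletons $Z$ of at most $t$ points. On $n_2$ new samples, compute the local fit $w_2$ to all large windows such that $\bar A$ is resolved.
4. *Filling.* In the test sample, maximize $F_{w_2}$ on each connected component of unresolved sites, keeping the resolved labels fixed. Give up if some component lies in no large window.

We run these steps $O(\log(2/\varepsilon))$ times on independent training samples and return the most frequent output.

Step 2 uses the fact that annotated sites are themselves optimally labelled. Maximizing the score with those sites clamped would discard this information.

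## 4. Consistency Result

### 4.1 Assumptions

**Assumption 1 (Determinism).** For some $w^*\in\mathbb R^d$, almost surely, $Y$ is the unique maximizer of $F_{w^*}$.

**Assumption 2 (Annotation rate).** For some $\eta\in(0,1)$, given $X$, the set $M$ can be coupled to lie inside a set $\tilde M$ that contains each site independently with probability $\eta$.

For example, sites may be hidden independently with any probabilities $\eta_v(X,Y)\le\eta$. Every $z\ne Y$ satisfies $\mathbb P(z\in S\mid X)\le\eta$, so $\eta$ bounds the ambiguity degree of Cour et al. (2011).

**Assumption 3 (Subexponential growth).** All balls satisfy $|B(v,r)|\le\beta(r)$, for a non-decreasing function $\beta:\mathbb N\to\mathbb N$ with $\log\beta(r)=o(r)$.

This covers all finite-range interactions on sequences, images and videos.

### 4.2 Exact recovery in polynomial time

The first lemma removes the annotator's bias without estimating it.

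**Lemma 3 (Transfer).** *Under Assumption 1, suppose that each input has a family of windows, each of which is seen with probability at least $\rho$ given the input. Let $\hat w$ be the local fit to the true labels on the seen windows of $n$ samples. Then, for a new sample, $Y$ is $\hat w$-stable on all its windows, seen or not, with probability at least $1-d/(\rho n)$.*

The second lemma is the core of the analysis. It says that sparse annotations determine a stable labelling, even when the hidden sites percolate.

**Lemma 4 (Rigidity).** *Under Assumption 3, there is $R_0=R_0(q,\eta,\beta)$ such that the following holds for all $R\ge R_0$. Fix an input, any parameter $w$, a site $v$, and a labelling $y$ that is $w$-stable on $B(v,R)$. With probability at least $1-\eta^{R/5}$, every labelling that is $w$-stable on $B(v,R)$ and equals $y$ on $B(v,R+1)\setminus\tilde M$ equals $y$ at $v$.*

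**Theorem 5 (Efficient disambiguation).** *Fix $q$, $\eta$, $\beta$ and $\alpha\in(0,1]$. There is a constant $C$ such that, under Assumptions 1–3 and for every $\varepsilon\in(0,1)$, the algorithm of Section 3, with suitable parameters, has error at most $\varepsilon$ from*

$$n\le C\,\frac{d^2}{\varepsilon}\Big(\frac m\varepsilon\Big)^{\alpha}$$

*samples. Its running time is at most $C$ times a polynomial in $d$, $m$, $1/\varepsilon$ and the bit size of the inputs. The degree of this polynomial is an absolute constant.*

*Sketch.* A ball of constant radius is fully annotated with constant probability, so Lemma 3 makes $Y$ stable for $w_1$ on all such balls. By Lemma 4, propagation then resolves almost every site. The remaining components have logarithmic size, and windows of that size are now seen often. A second use of Lemma 3 shows that they are filled correctly. Neither $w_1$ nor $w_2$ needs to be close to $w^*$.

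**Corollary 6.** *Fix $q$, $\eta$ and $\beta$, and let Assumptions 1–3 hold.*

1. *A polynomial-time supervised learner with expected risk $\varepsilon$, for a loss in $[0,1]$, yields a polynomial-time learner from partial annotations with expected risk $2\varepsilon$.*
2. *If $w^*$ is known, $Y$ can be computed from $(X,S)$ in polynomial time, with probability $1-\varepsilon$, without training data.*

The first statement applies, for instance, to binary segmentation by graph cuts (Taskar et al., 2004). The second says that a random one percent of a unique lattice ground state suffices to compute all of it, although finding ground states is NP-hard (Barahona, 1982).

### 4.3 Discussion on assumptions

There is no assumption on the law of $X$, no margin, and no smoothness in $x$. The error decays almost as fast as the supervised rate $1/n$, and the sample size grows with an arbitrarily small power of $m$. The constant $C$ is very large, however. The theorem settles tractability, and we make no claim about practical performance.

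## 5. Optimization Considerations

### 5.1 Graphs of exponential growth

On general graphs of bounded degree, a simpler algorithm works when few labels are hidden.

**Proposition 7.** *Fix $q$, $\Delta\ge2$ and $\eta<1/(\Delta-1)$. Under Assumptions 1 and 2, disambiguation with error $\varepsilon$ is possible in polynomial time on graphs of degree at most $\Delta$.*

Some restriction on $\eta$ is needed at every exponential growth rate. We use the non-uniform exponential time hypothesis (ETH): for some $c>0$, 3-SAT on $N$ variables has no circuits of size $O(2^{cN})$.

**Theorem 8.** *Assume non-uniform ETH. For every $\kappa>0$, there is $\eta<1$ such that no polynomial-time algorithm has error at most $1/4$ under Assumptions 1 and 2 on all graphs of degree at most three with $|B(v,r)|\le1+6re^{\kappa r}$. This holds for $q=2$, known $w^*$, and $M=\tilde M$.*

### 5.2 Long-range interactions

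Theorem 8 draws its hardness from inference. Partial annotation can also be the only source of hardness.

We assume the hardness of learning with errors (LWE) with binary secrets (Regev, 2009; Brakerski et al., 2013). Let $Q=2^{\lceil\log_2N\rceil^4}$, and let $s$ be uniform in $\{0,1\}^N$. A sample is $(u,\langle s,u\rangle+e \bmod Q)$, with $u$ uniform in $\mathbb Z_Q^N$ and $e$ a discrete Gaussian of polynomial width. The assumption is that no polynomial-time algorithm distinguishes such samples from uniform ones.

**Theorem 9.** *There is a family of pairwise models on complete graphs, with $d=N+2$, $m=O(\log^2N)$ and $q=O(N\log^2N)$, for which inference and supervised learning take polynomial time. Under LWE, for every fixed $\eta\in(0,1)$, no polynomial-time algorithm disambiguates this family with error at most $1/2$ under Assumptions 1 and 2.*

The alphabet grows here, whereas it is fixed in Theorems 5 and 8.

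### 5.3 Application: ranking with partial ordering

Let outputs be orderings of $m$ items, with the Kendall-type features

$$\Phi(x,y)=\sum_{a\ne b}\mathbf 1\{a\text{ precedes }b\text{ in }y\}\,\Phi_{ab}(x).$$

Inference is the NP-hard feedback arc set problem. The annotator reveals the order of some pairs, and we read Assumption 2 with pairs in place of sites. All items interact, but transitivity makes the uncertainty one-dimensional.

**Theorem 10.** *For every fixed $\eta<1$, under Assumptions 1 and 2, rankings can be disambiguated with error $\varepsilon$ in polynomial time, from $d\,(2m/\varepsilon)^{O_\eta(1)}$ samples.*

## 6. Related Work

Cour et al. (2011), Liu and Dietterich (2014) and Cabannes et al. (2020, 2021) give statistical guarantees for partial labels. Fotakis et al. (2021) give efficient algorithms when the coarsening is drawn independently of the example and preserves information. Diakonikolas et al. (2025) prove statistical query lower bounds for linear classifiers with partial labels. For structured outputs, Yu and Joachims (2009) and Lou and Hamprecht (2012) use the concave-convex procedure. We know of no earlier polynomial-time, distribution-free guarantee for the model (1) with an unknown biased annotator.

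The constraints (3) come from supervised learning: they appear in the pseudo-max method of Sontag et al. (2010) and in the decomposed learning of Samdani and Roth (2012). Those works impose conditions under which local constraints imply global ones. We need no such condition, since the annotations supply the long-range information. The Helly argument in Lemma 3 is that of Calafiore and Campi (2005).

Jung et al. (2009) use polynomial growth for approximate inference. Globerson et al. (2015) recover grid labels approximately from noisy measurements. Cohen-Addad et al. (2024) use partly revealed optima to improve approximation ratios. Our results concern exact recovery with an unknown score.

Property (2) is folklore for ground states. Skeleton counting follows Beck (1991), and ball carving follows Awerbuch (1985). The decomposition of random partial orders into short blocks goes back to Alon et al. (1994). Encoding lattice-based decryption in linear comparisons goes back to Klivans and Sherstov (2009).

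## 7. Conclusion

For linear structured predictors with short-range interactions, and for rankings, any constant annotation rate is as good as full supervision up to polynomial factors. Three questions remain.

- *Trees and planar graphs.* They may grow exponentially but have small separators. Neither Theorem 5 nor Theorem 8 settles their case.
- *Noisy labels.* Property (2) relies on exact optimality. An analogue for Gibbs distributions would extend the theory to conditional random fields.
- *Constants.* A practical method needs a much better dependence on $1-\eta$.

## References

- Alon, Bollobás, Brightwell, Janson (1994). Linear extensions of a random partial order. *Ann. Appl. Probab.*
- Awerbuch (1985). Complexity of network synchronization. *J. ACM*.
- Barahona (1982). On the computational complexity of Ising spin glass models. *J. Phys. A*.
- Beck (1991). An algorithmic approach to the Lovász local lemma I. *Random Struct. Algorithms*.
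- Brakerski, Langlois, Peikert, Regev, Stehlé (2013). Classical hardness of learning with errors. *STOC*.
- Cabannes, Rudi, Bach (2020). Structured prediction with partial labelling through the infimum loss. *ICML*.
- Cabannes, Bach, Rudi (2021). Disambiguation of weak supervision leading to exponential convergence rates. *ICML*.
- Calafiore, Campi (2005). Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.*
- Cohen-Addad, d'Orsi, Gupta, Lee, Panigrahi (2024). Learning-augmented approximation algorithms for maximum cut and related problems. *NeurIPS*.
- Cour, Sapp, Taskar (2011). Learning from partial labels. *JMLR*.
- Diakonikolas, Iakovidis, Kane, Zarifis (2025). Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.
- Fotakis, Kalavasis, Kontonis, Tzamos (2021). Efficient algorithms for learning from coarse labels. *COLT*.
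- Globerson, Roughgarden, Sontag, Yildirim (2015). How hard is inference for structured prediction? *ICML*.
- Grötschel, Lovász, Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*.
- Harris (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Camb. Phil. Soc.*
- Impagliazzo, Paturi, Zane (2001). Which problems have strongly exponential complexity? *JCSS*.
- Johnson, Szegedy (1999). What are the least tractable instances of max independent set? *SODA*.
- Jung, Kohli, Shah (2009). Local rules for global MAP: when do they work? *NeurIPS*.
- Klivans, Sherstov (2009). Cryptographic hardness for learning intersections of halfspaces. *JCSS*.
- Liu, Dietterich (2014). Learnability of the superset label learning problem. *ICML*.
- Lou, Hamprecht (2012). Structured learning from partial annotations. *ICML*.
- Poljak (1974). A note on stable sets and colorings of graphs. *Comment. Math. Univ. Carolin.*
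- Regev (2009). On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*.
- Samdani, Roth (2012). Efficient decomposed learning for structured prediction. *ICML*.
- Sontag, Meshi, Jaakkola, Globerson (2010). More data means less inference: a pseudo-max approach to structured learning. *NeurIPS*.
- Taskar, Chatalbashev, Koller (2004). Learning associative Markov networks. *ICML*.
- Yu, Joachims (2009). Learning structural SVMs with latent variables. *ICML*.

## A. Proofs

We use three standard facts.

- *Counting.* At most $\beta(k)^{2j}$ sets of at most $j$ sites are $k$-connected and contain a given site. Indeed, each is traced by a walk around a spanning tree.
- *Domination.* Given $X$, an increasing event is no more likely for $M$ than for $\tilde M$, and a decreasing event is no less likely.
- *Harris's inequality (1960).* For decreasing events of $\tilde M$, the probability of the intersection is at least the product of the probabilities.

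### A.1 Proof of Lemma 3

Let $K_i\subset\mathbb R^d$ be the polyhedron defined by the seen windows of sample $i$, the new sample having index $n+1$. A large multiple of $w^*$ lies in every $K_i$.

Order $\mathbb R^d$ by $\ell_1$ norm and then lexicographically. Let $w^\circ$ be the least point of $\bigcap_{i\le n+1}K_i$, and let $H$ be the set of points strictly below it. The set $H$ is convex, and $H,K_1,\dots,K_{n+1}$ have no common point. By Helly's theorem, some subfamily of at most $d+1$ sets has no common point, and it must include $H$.

Hence there are at most $d$ indices $i$ for which removing $K_i$ changes the least point. By exchangeability,

$$\mathbb P(\hat w\notin K_{n+1})\le \frac d{n+1}.$$

Now condition on $\hat w$ and on the new input. If $Y$ is unstable on some window, that window is seen with probability at least $\rho$, and then $\hat w\notin K_{n+1}$. So instability has probability at most $d/(\rho(n+1))$. ∎

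**Computing the fit.** Finding a violated constraint (3) amounts to maximizing $F_w(z)+\ell(y,z)$ over the labels of $A$. Optimization over rational polyhedra reduces to separation (Grötschel et al., 1988, Theorem 6.4.9). So $d+1$ successive linear programs give the fit exactly. The number of passes over the windows is polynomial in $d$ and the bit size of the inputs.

### A.2 Proof of Lemma 4

Using Assumption 3, choose an integer $L\ge1$ such that $b_0=\beta(7L)$ satisfies $b_0^{4/L}\le\eta^{-1/4}$. Then choose $\gamma\in(0,1)$ such that $(eqb_0/\gamma)^\gamma\le\eta^{-1/4}$.

Write $B_r=B(v,r)$. Let $z$ be stable on $B_R$ with $z_v\ne y_v$, and let

$$D=\{u\in B_{R+1}:z_u\neq y_u\}.$$

We will find inside $D$ a large set with a short description. By (2),

$$\text{if $A\subset B_R$ meets $D$, then $\partial A$ meets $D$.}\tag{4}$$

Applying (4) to the balls of radii $0,\dots,L-1$ around $u$ gives

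$$|D\cap B(u,L)|\ge L\quad\text{whenever $u\in D$ and $B(u,L)\subset B_R$.}\tag{5}$$

**Clusters.** For $r\le R+1$, let $C_r$ be the set of points reachable from $v$ within $D\cap B_r$ by jumps of length at most $3L$. These sets increase with $r$.

For $r\le R$, let $Z_r\ni v$ be a maximal subset of $C_r$ whose points are pairwise more than $2L$ apart. Every point of $C_r$ is within $2L$ of $Z_r$, so $Z_r$ is $7L$-connected. Put $A_r=B(Z_r,2L)\cap B_r$. Then

$$D\cap A_r=C_r,\qquad D\cap\partial A_r\subset C_{r+1}\setminus C_r.\tag{6}$$

Indeed, $C_r\subset A_r$ by maximality, and every point of $\bar A_r$ lies in $B_{r+1}$ within distance $2L+1\le3L$ of $Z_r$. By (4) and (6), the clusters increase strictly, so $|C_r|>r$.

**A radius of slow growth.** Consider the radii $\lceil R/2\rceil+iL$ that are at most $R$. If $|C_r|$ grew by a factor larger than $1+\gamma$ between all consecutive ones, we would have $\beta(R)\ge(1+\gamma)^{R/(2L)-2}$. This is false for $R$ large. So there is $r\in[R/2,R-L]$ with

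$$|C_{r+L}|\le(1+\gamma)N,\qquad\text{where } N=|C_r|>r\ge R/2.$$

By (6), $|D\cap\partial A_r|\le\gamma N$. The balls $B(u,L)$, $u\in Z_r$, are disjoint and lie in $B_{r+L}$, and their points in $D$ belong to $C_{r+L}$. By (5), $|Z_r|\le 2N/L$. We call $C_r$ a *witness*.

**Counting witnesses.** The pair $(r,Z_r)$ determines $A_r$. The set $D\cap\partial A_r$ and the values of $z$ on it then determine $z$ on $\partial A_r$, since $y$ is fixed. By (2), they determine $z$ on $A_r$, and by (6) they determine $C_r$.

For witnesses of size $N$, there are at most $N$ choices of $r$ and $b_0^{4N/L}$ choices of $Z_r$. Since $|\partial A_r|\le Nb_0$, the number of choices on the boundary is at most

$$\sum_{i\le\gamma N}\binom{Nb_0}{i}q^i\le\Big(\frac{eqb_0}{\gamma}\Big)^{\gamma N}.$$

So, over all $z$, there are at most $N\eta^{-N/2}$ witnesses of size $N$.

If $z$ equals $y$ on $B_{R+1}\setminus\tilde M$, its witness lies in $\tilde M$. The probability that this happens for some $z$ is at most

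$$\sum_{N>R/2}N\eta^{-N/2}\eta^N\le\eta^{R/5}$$

for $R$ large. ∎

### A.3 Proof of Theorem 5 and Corollary 6

**Parameters.** Choose a constant $R\ge R_0$ such that $b=\beta(4R+5)$ satisfies $2qb^2\le\eta^{-\alpha R/20}$. With $p=\eta^{R/5}$, this gives $b^2p\le\eta^{R/10}$ and $bp\le1/2$. Let

$$t=\Big\lceil\frac{10\log(40m/\varepsilon)}{R\log(1/\eta)}\Big\rceil .$$

Then, for a constant $C_1$,

$$m(b^2p)^t\le\varepsilon/40,\qquad (2qb^2)^t\le C_1(m/\varepsilon)^{\alpha/2}.\tag{7}$$

There are at most $mb^{2t}$ skeletons of at most $t$ points, and each large window has $|\bar A|\le tb$.

**Small windows.** Each is seen with probability at least $\rho_1=(1-\eta)^{\beta(R+1)}$. Call an input *good* if its output is $w_1$-stable on all balls of radius $R$. Let $e_1$ be the probability, given $w_1$, that an input is not good. Lemma 3 gives $\mathbb E e_1\le d/(\rho_1n_1)$.

**Propagation.** Fix $w_1$ and a good input. The true labelling belongs to every list of Step 2, so all resolved labels are correct. The event that $v$ is unresolved is increasing in the hidden set and depends only on its intersection with $B(v,R+1)$. By Lemma 4, its probability under $\tilde M$ is at most $p$. This has two consequences.

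First, by Harris's inequality and domination, each large window is seen with probability at least

$$(1-p)^{tb}\ge(1-bp)^t\ge2^{-t}=:\rho_2.$$

Second, the balls of radius $R+1$ around the points of a skeleton are disjoint. By independence, domination and (7), with probability at least $1-\varepsilon/40$ there is no skeleton of $t$ unresolved sites.

On this event, take an unresolved component, and a maximal subset $Z$ of it with pairwise distances above $2R+2$. The component lies in $B(Z,2R+2)$, and its connectedness makes $Z$ a skeleton. If $|Z|\ge t$, then $Z$ would contain a skeleton of exactly $t$ points. So every unresolved component lies in a large window.

**Large windows.** Let $\tilde w_2$ be the fit that Step 3 would return if it ignored the inputs that are not good. Then $\mathbb P(w_2\ne\tilde w_2)\le n_2\,\mathbb Ee_1$.

Let $e_2$ be the probability, given $w_1$ and $\tilde w_2$, that an input is good and its output is not $\tilde w_2$-stable on some large window. Apply Lemma 3 conditionally on $w_1$, giving no windows to inputs that are not good. This yields $\mathbb Ee_2\le d/(\rho_2n_2)$.

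**Filling.** The boundary of an unresolved component is resolved. If its labels are correct and $Y$ is stable on a window containing the component, Step 4 fills the component correctly. So when $w_2=\tilde w_2$, the error given the training samples is at most $e_1+e_2+\varepsilon/40$. Take

$$n_2=\lceil1200\,d/(\rho_2\varepsilon)\rceil,\qquad n_1=\lceil30\,d\,n_2/\rho_1\rceil.$$

Each of the events $w_2\neq\tilde w_2$, $e_1>\varepsilon/40$ and $e_2>\varepsilon/40$ has probability at most $1/30$, the last two by Markov's inequality. So, with probability at least $9/10$, a run is *accurate*: its conditional error is at most $\varepsilon/8$.

**Vote.** Take $K=O(\log(2/\varepsilon))$ runs. By Hoeffding's inequality, at least $3K/4$ of them are accurate with probability at least $1-\varepsilon/2$. The vote can then be wrong only if at least $K/4$ accurate runs err. By Markov's inequality, this has probability at most $\varepsilon/2$. The total error is at most $\varepsilon$, and (7) gives the stated bound on $K(n_1+n_2)$.

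**Running time.** Steps 1 and 2 only maximize or enumerate over sets of constant size. Steps 3 and 4 maximize a sum of clique terms over sets $A$ of at most $tb$ sites.

To do so, work in the graph induced on $A$. Pick a site $u$ and the least $r$ such that $|B(u,r+1)|\le(1+1/b)|B(u,r)|$. Assumption 3 bounds $r$ by a constant. Make $B(u,r)$ a piece, put its boundary in a set $T$, delete both, and repeat.

At the end, $|T|\le|A|/b\le t$, and the pieces are non-adjacent and of constant size. We enumerate the at most $q^t$ labellings of $T$ and optimize each piece separately. By (7), both $q^t$ and the number of windows are at most a constant times $m^2/\varepsilon$. With Appendix A.1, this proves Theorem 5.

For the first part of Corollary 6, suppose that the supervised learner needs $N$ samples. Disambiguate $N$ new samples with error $\varepsilon/N$ each. All are correct with probability at least $1-\varepsilon$. For the second part, run Steps 2 and 4 with $w_1=w_2=w^*$, so that $e_1=e_2=0$. ∎

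### A.4 Proof of Proposition 7

Explore the component of a site in $\tilde M$, one neighbor at a time. It has more than $s$ sites only if at least $s$ of the first $(\Delta-1)s+1$ examined sites are hidden. Since $\eta(\Delta-1)<1$, a Chernoff bound makes this exponentially unlikely in $s$. So, for some $s=O(\log(2m/\varepsilon))$, all hidden components have at most $s$ sites with probability at least $1-\varepsilon/2$.

Take as windows the connected sets of at most $s$ sites. There are at most $m(\Delta+1)^{2s}$ of them. Each has at most $q^s$ labellings and is seen with probability at least $\rho=(1-\eta)^{(\Delta+1)s}$. Compute the local fit on $\lceil2d/(\rho\varepsilon)\rceil$ samples and maximize it on each hidden component. Lemma 3 bounds the error by $\varepsilon$, and all costs are polynomial. ∎

### A.5 Proof of Theorem 8

We use the reductions of Impagliazzo et al. (2001) and Johnson and Szegedy (1999). Under non-uniform ETH, they give $c>0$ such that the independence number of $N$-vertex graphs of degree at most three has no circuits of size $O(2^{cN})$.

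Given such a graph, insert $2h$ vertices in each edge, with $h=\lceil1/\kappa\rceil$. This raises the independence number by $h$ per edge (Poljak, 1974). Pad with isolated vertices to get $m=(3h+1)N$ sites. There are at most $6\cdot2^{i/(2h+1)}$ non-backtracking walks of length $i$ from any site, which gives the growth bound.

Take $d=1$, $w^*=1$, $\Sigma=\{0,1\}$ and

$$\Phi(x,y)=\sum_{v=1}^m(1+2^{-v-1})y_v-3\sum_{uv\in E}y_uy_v .$$

Distinct labellings have distinct scores, and the maximizer is a maximum independent set.

Suppose that an algorithm has error at most $1/4$ with $M=\tilde M$, and fix any distribution on these inputs. The annotated set $O$ is independent of the input, and $|O|\le4(1-\eta)m$ with probability at least $3/4$. By averaging, we can fix the training samples, the random bits and such a set $O$ so that the algorithm is correct on half of the mass.

A circuit runs the algorithm on all $2^{|O|}$ labellings of $O$ and keeps the best-scoring output. It finds the maximizer on half of the mass.

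Apply this repeatedly to the uniform distribution on the unsolved graphs. There are at most $2^{N^2}$ graphs, so $N^2+1$ such circuits together solve all of them. Their total size is $2^{4(1-\eta)(3h+1)N}\mathrm{poly}(N)$. This is a contradiction once $4(1-\eta)(3h+1)<c$. ∎

### A.6 Proof of Theorem 9

*Negligible* means $N^{-\omega(1)}$. Real random variables are simulated with polynomially many bits, at negligible cost. We write $\mathbf 1_j$ for the $j$-th basis vector.

**The model.** Let

$$m=2\lceil\log_2N\rceil^2,\quad B=mN,\quad \Sigma=\{-2B,\dots,2B\},\quad q=4B+1,\quad c_i=1+q^{-m-i}.$$

For $x\in\mathbb Q^{N+1}$, set $\Phi(x,y)=(\langle c,y\rangle x,\langle c,y\rangle^2)$. This is a sum of unary and pairwise terms.

The numbers $\langle c,y\rangle$ are multiples of $q^{-2m}$. They are ordered like the tuples $(\sum_iy_i,y_1,\dots,y_m)$ in lexicographic order, so they are distinct. The values nearest to a given number on each side are found by fixing the entries of this tuple in turn, since the extreme completions of a prefix are obtained greedily.

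Every score is quadratic in $\langle c,y\rangle$, so the best and second-best outputs are computable in polynomial time. Lemma 3, with the single window $V$ and the 0-1 loss, then gives a polynomial-time supervised learner.

**The simulation.** Let $\tau=q^{-2m}/10$, so that $Q\tau$ is superpolynomial. Divide an LWE sample by $Q$. Add uniform noise on $[0,1/Q)$ to its first $N$ coordinates, and uniform noise on $[-\tau,\tau]$, modulo one, to the last. Up to negligible total variation, this gives $(u,v)$ with

$$u\text{ uniform on }[0,1)^N,\qquad v=\langle s,u\rangle+e\bmod1,\qquad e\text{ uniform on }[-\tau,\tau].$$

Likewise, uniform samples give a uniform $(u,v)$. We may assume $s\ne0$.

Let $g(a)=2^{-\lfloor|a|/N\rfloor}$. Draw $y^0\in\{-B,\dots,B\}^m$ with independent coordinates of law proportional to $g$, conditioned on $\sum_iy_i^0=0$. By symmetry and Cauchy–Schwarz on the two half-sums, the condition has probability at least $1/(mB+1)$. So rejection sampling is efficient, and $\|y^0\|_\infty>B-2N$ has negligible probability.

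Draw a uniform site $j$ and set

$$X=c_j\cdot\big(u,\ (v+\langle c,y^0\rangle/c_j)\bmod 1\big).$$

With $\sigma=(-s,1)$, there is an integer $k$ with $|k|\le N$ such that

$$\langle\sigma,X\rangle=\langle c,Y\rangle+c_je,\qquad Y=y^0+k\mathbf 1_j\in\Sigma^m .$$

The learner's input $x$ is $X$ rounded to within $\tau/(N+1)$ in each coordinate. Then $|\langle\sigma,x\rangle-\langle c,Y\rangle|\le3\tau<q^{-2m}/2$. So $Y$ uniquely maximizes $\langle\sigma,x\rangle\langle c,y\rangle-\langle c,y\rangle^2/2$, and Assumption 1 holds.

Hide $M=\{j\}\cup M'$, where $M'$ contains each site independently with probability $\eta/2$. The visible labels are those of $y^0$, so the simulation does not need $s$.

**Assumption 2.** Call $X$ *regular* if

$$X\in[0,1)^{N+1},\qquad|\langle\sigma,X\rangle-\langle c,Y\rangle|\le\tau,\qquad\|Y\|_\infty\le B-N.$$

Irregularity has negligible probability, by the bound on $y^0$ and since $c_j-1$ is negligible.

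Given $(j,y^0)$, the vector $X$ has constant density $c_j^{-N-1}/(2\tau)$ on its support. The support consists of the points of $[0,c_j)^{N+1}$ where $\langle\sigma,X\rangle$ is within $c_j\tau$ of some $\langle c,y^0+k\mathbf 1_j\rangle$.

A regular $X$ determines $Y$ and $k=\sum_iY_i$. It is compatible with exactly the $m$ pairs $(j,Y-k\mathbf 1_j)$. The conditional law $\pi$ of $j$ is thus proportional to

$$c_j^{-N-1}\,\frac{g(Y_j-k)}{g(Y_j)}\in[1/4,2],$$

and $\pi(j)\le8/m$.

Let $M''$ be an independent copy of $M'$. By the max-flow min-cut theorem, given a regular $X$, we can couple $j$ and $M''$ so that $j\notin M''$ has probability

$$\max_A\big[\pi(A)-\mathbb P(M''\cap A\ne\emptyset)\big]\le\max_{a\ge0}\big[\min(1,8a/m)-1+(1-\eta/2)^a\big]=(1-\eta/2)^{m/8}.$$

The last equality holds because the bracket vanishes at $0$, is convex up to $m/8$, and then decreases. This probability is negligible.

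Modify the annotator to reveal everything when $X$ is irregular or $j\notin M''$. The hidden set then lies in $M'\cup M''$, so Assumption 2 holds given $X$, and hence given its rounding. The simulated samples are negligibly far from those of this valid problem.

**The distinguisher.** Run the disambiguation algorithm on simulated samples. Accept if its output on the test sample equals $y^0$ outside $j$. On LWE samples, this has probability at least $1/2-o(1)$.

On uniform samples, $y^0$ is independent of $(X,j,M)$. Acceptance requires guessing $y^0$ entirely, since its coordinates sum to zero. Except with negligible probability, $M$ contains some $j'\ne j$ and $\|y^0\|_\infty\le B-N$. The $N$ vectors $y^0+i(\mathbf 1_j-\mathbf 1_{j'})$, $1\le i\le N$, then have the same visible labels, and each has at least a quarter of the probability of $y^0$. So acceptance has probability at most $4/N+o(1)$. This contradicts LWE. ∎

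### A.7 Proof of Theorem 10

For the analysis, name the items $1,\dots,m$ in the order $Y$. The cut $i$ is *certified* if the transitive closure of the annotation puts all of $1,\dots,i$ before all of $i+1,\dots,m$. The cuts $0$ and $m$ are always certified. The learner finds the certified cuts by testing the prefixes of any linear extension. They split the items into *blocks*. By domination, it suffices to prove the probability bounds below for $\tilde M$.

**One cut.** Let $r_a$ be the least $u\ge1$ such that the pair $(a,a+u)$ is revealed. Let $l_a$ be the least $u\ge1$ such that $(a-u,a)$ is revealed. Each is infinite if no such pair exists. By transitivity, a cut $0<i<m$ is certified if

$$r_i=1,\qquad r_a\le i-a\ \text{ for all }a<i,\qquad l_a\le a-i-1\ \text{ for all }a>i+1.\tag{8}$$

These conditions involve disjoint sets of pairs. They hold together with probability at least

$$\theta=(1-\eta)\prod_{u\ge1}(1-\eta^u)^2>0.$$

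**Blocks are short.** Choose $L$ such that $e\eta^{2L+2}\le1/2$ and $2e\eta^{L+1}/(1-\eta)\le\theta/8$. Fix $J$ cuts spaced $2L+2$ apart.

Call such a cut $i$ *locally good* if the conditions (8) hold for the items of $[i-L,i+1+L]$. These events are independent and have probability at least $\theta$. So at least $\theta J/2$ of them occur, except with probability $e^{-\theta J/8}$.

A locally good cut $i$ is certified unless it is *spoiled* by an item $a<i-L$ with $r_a>i-a$, or symmetrically from the right. Let $N_a$ count the chosen cuts that $a$ spoils from the left. Let $u_a>L$ be the distance from $a$ to the first chosen cut beyond $a+L$, with $u_a=\infty$ if there is none. The $N_a$ are independent, and

$$\mathbb P(N_a\ge h)\le\eta^{u_a+(h-1)(2L+2)},\qquad\text{so}\qquad\mathbb Ee^{N_a}\le1+2e\eta^{u_a}.$$

Since $\sum_a\eta^{u_a}\le J\eta^{L+1}/(1-\eta)$, Markov's inequality gives

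$$\mathbb P\Big(\sum_aN_a\ge\theta J/4\Big)\le e^{-\theta J/4+\theta J/8}=e^{-\theta J/8}.$$

The same holds from the right. So the probability that none of the $J$ cuts is certified is at most $3e^{-\theta J/8}$.

Take $J=\lceil(8/\theta)\log(6m/\varepsilon)\rceil$ and $s=(2L+2)J$. By a union bound, all blocks have at most $s$ items with probability at least $1-\varepsilon/2$.

**Learning and filling.** Take as windows the intervals of $Y$ with at most $s$ items. Stability and the constraints (3) now refer to reorderings within the interval, with the Kendall loss. Such a reordering only changes pairs inside the interval. Dynamic programming over subsets therefore maximizes the score, with or without the loss, in $2^s$ times polynomial time.

A window is seen when its two end cuts are certified and its consecutive pairs are revealed. The learner can recognize this event and write down the constraints. By Harris's inequality, it has probability at least $\rho=\theta^2(1-\eta)^s$.

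The proof of Lemma 3 applies unchanged. With $\lceil2d/(\rho\varepsilon)\rceil$ samples, $Y$ is stable for the local fit on all windows with probability at least $1-\varepsilon/2$. Maximizing the fitted score within each block then returns $Y$ with probability at least $1-\varepsilon$. Finally, $2^s$ and $1/\rho$ are $(2m/\varepsilon)^{O_\eta(1)}$. ∎
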